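\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Regularizers That Attain Optimal Robustness\\to Adversarial Corruption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies prediction with expert advice when losses may be corrupted. Ito (2021) showed that the optimal regret has the form $A/\Delta+\sqrt{AC/\Delta}$ with $A=\Theta(\log N)$, where $N$ is the number of experts, $\Delta$ the gap and $C$ the corruption level, and asked which algorithms have bounds of this form. We answer this for Follow-the-Regularized-Leader (FTRL) and online mirror descent (OMD) with any smooth symmetric regularizer and learning rate $1/\sqrt t$. Our main result is a lower bound, matched up to an absolute constant: under a self-bounding constraint, the best possible $A$ is a Dirichlet energy computed from the regularizer. For the $\alpha$-Tsallis entropy it is finite exactly when $1/2<\alpha<3/2$ for FTRL and $1<\alpha<3/2$ for OMD. A suitable $\alpha$ makes plain OMD optimally robust, contrary to a suggested dichotomy between the two methods. For corrupted stochastic losses we prove that every best-of-both-worlds FTRL algorithm with a fixed decreasing learning rate is automatically optimally robust. We show by examples that this fails under a self-bounding constraint, and that it fails by a tight additive term $\min\{C,\log N/\Delta^2\}$ for non-monotone learning rates.
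\end{abstract}

\section{Introduction}

We consider the expert problem with $N\ge2$ experts. In round $t$ a player outputs a probability vector $p_t$, after which the environment reveals a loss vector $\ell_t\in[0,1]^N$. With $e_i$ the $i$th unit vector, write
\[
R_{Ti}=\sum_{t=1}^T\ip{p_t-e_i}{\ell_t},\qquad \bar R_{Ti}=\E[R_{Ti}],\qquad Q_{Ti}=\sum_{t=1}^T(1-p_{ti}).
\]
The optimal regret is of order $\sqrt{T\log N}$ for adversarial losses, and of order $\log N/\Delta$ for i.i.d.\ losses whose best expert $i^*$ has gap $\Delta$. An algorithm that attains both rates is called \emph{best-of-both-worlds} (BOBW).

Two regimes lie between these extremes. In the \emph{corrupted regime}, an adversary shifts the mean losses by a total of at most $C$. The larger \emph{self-bounding regime} of \citet{zs21} only requires $\bar R_{Ti^*}\ge\Delta\E[Q_{Ti^*}]-C$. We call an algorithm \emph{$A$-robust} in a regime if
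\begin{equation}\label{eq:robust}
\bar R_{Ti^*}\le\frac A\Delta+\sqrt{\frac{AC}\Delta}
\end{equation}
for all $T$, all $\Delta\in(0,1]$, all $C\ge0$ and all environments of that regime with these parameters.

\citet{ito21} proved that decreasing Hedge and algorithms with second-order bounds are $O(\log N)$-robust in the self-bounding regime, and that no algorithm has $A=o(\log N)$. So the rate is settled, and what can still be improved is the class of algorithms covered. Ito's paper ends by asking for a characterization of this class. It offers two clues. The known examples are BOBW instances of FTRL with decreasing learning rates. OMD, on the evidence of \citet{amir20}, does not appear to admit such a bound.

We determine how far Ito's upper bounds extend. Each regularizer has a \emph{stability} function $\sigma$, which is a norm of its inverse Hessian, and a \emph{penalty} function $\pi$. The \emph{energy} $\cE(f)$ of such a function is $\int_0^1 g'(s)^2ds$, where $g$ is the least concave nondecreasing function with $f(x)\le g(1-x_1)$. The results are collected in Table~\ref{tab}.

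\begin{table}[t]
\centering
\caption{The least $A$ for which \eqref{eq:robust} holds, with learning rate $1/\sqrt t$. The constants hidden in $\Theta$ depend neither on $N$ nor on the regularizer. The Tsallis exponent ranges over $(0,2]$.}\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
Algorithm & Self-bounding regime & Corrupted regime\\
\midrule
FTRL & $\Theta(\cE(\sigma+\pi))$ [Theorems~\ref{thm:up}, \ref{thm:low}] & $\Theta(\sup\sigma^2+\cE(\pi))$ [Theorem~\ref{thm:corr}]\\
OMD & $\Theta(\cE(\sigma+\pi))$ [Theorems~\ref{thm:up}, \ref{thm:low}] & $O(\cE(\sigma+\pi))$ [Theorem~\ref{thm:up}]\\
\midrule
$\alpha$-Tsallis FTRL & finite iff $1/2<\alpha<3/2$ & finite iff $\alpha>1/2$\\
$\alpha$-Tsallis OMD & finite iff $1<\alpha<3/2$ & finite iff $1<\alpha<3/2$\\
\bottomrule
\end{tabular}
\end{table}

In the self-bounding regime, the least $A$ lies between $\frac12\cE(\sigma+\pi)$ and $30\,\cE(\sigma+\pi)$ for both FTRL and OMD. The lower bound comes from an adversary that steers the algorithm through prescribed points of the simplex and makes it oscillate at each. The two methods differ only in their penalty function. In particular, OMD with a regularizer close to the Shannon entropy is $O(\log N)$-robust (Corollary~\ref{cor:omd}). The failure found by \citet{amir20} is therefore not a property of mirror descent as such.

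Whether the first clue is right depends on the regime. In the corrupted regime, BOBW implies optimal robustness for FTRL with \emph{any} convex regularizer and any data-independent nonincreasing learning rate (Theorem~\ref{thm:bobw}). In the self-bounding regime, there is an optimal BOBW algorithm of this kind that is not $A$-robust for any finite $A$ (Corollary~\ref{cor:sep}). If the regularizer may vary arbitrarily with time, BOBW still gives \eqref{eq:robust} in the corrupted regime up to an extra term $\min\{C,A/\Delta^2\}$, and this term is tight (Theorem~\ref{thm:window}).

\section{Related work}

Earlier work gives sufficient conditions for robustness. \citet{gaillard14} derived gap-dependent bounds from second-order bounds. \citet{wl18} and \citet{zs21} developed the self-bounding argument, which we use to pass from a bound on each loss sequence to \eqref{eq:robust}. \citet{ito21} and \citet{ms21} isolated regret inequalities to which this argument applies. \citet{jin23} treated several families of bandit regularizers, \citet{dann23} gave reductions that turn a stable algorithm into a robust one, and \citet{sachs22} obtained a square-root corruption term in online convex optimization. We know of no earlier condition on a regularizer that is both necessary and sufficient.

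A second method waits until the best expert has built up a lead, and applies a worst-case bound before that time. It was used for Hedge by \citet{mg19}, and for lazy gradient descent by \citet{al19}. \citet{zt26} use a burn-in time that grows with $C$ for linear bandits. Theorem~\ref{thm:bobw} follows this outline. Its new step is a comparison inequality that needs no formula for the algorithm. Its proof also obtains a martingale tail bound from a regret bound, an idea of \citet{rs17}.

\citet{op18} showed that OMD with decreasing learning rates can have linear regret when its Bregman divergence is unbounded. \citet{amir20} showed that entropic OMD is less robust than entropic FTRL. The usual remedies change the update \citep{fang22}, or truncate the simplex and add correction terms \citep{chen21}. Corollary~\ref{cor:omd} does neither. Its regularizer is a variant of the classical choice with exponent $1+1/\log N$ \citep{bmn01}, so only the guarantee is new. Reading the regret decomposition as a lower bound goes back at least to \citet{gm16}.

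\section{Problem setting}

Let $\cP$ be the probability simplex and $\cP^\circ$ its relative interior. Put $L_t=\sum_{s\le t}\ell_s$, $q(x)=1-x_1$ and $q_t=q(p_t)$. We use the seminorm $\|\ell\|=\max_i\ell_i-\min_i\ell_i$. Its dual on $\cT=\{v:\sum_iv_i=0\}$ is $\|v\|_*=\frac12\|v\|_1$, and $|\ip{x-e_1}\ell|\le q(x)\|\ell\|$ for $x\in\cP$. Any $\ell$ with $\|\ell\|\le1$ can be shifted into $[0,1]^N$ by a multiple of the all-ones vector $\one$ without changing the regret, and we do so without comment. The environment may choose $\ell_t$ after seeing $p_1,\dots,p_t$.

\begin{definition}[\citealp{zs21,ito21}]
An environment is in the \emph{self-bounding regime} with parameters $(i^*,\Delta,C,T)$ if $\bar R_{Ti^*}\ge\Delta\E[Q_{Ti^*}]-C$ for every algorithm.
\end{definition}

\begin{definition}\label{def:corr}
A vector $\mu\in[0,1]^N$ \emph{has gap $\Delta$ at $i^*$} if $\mu_i-\mu_{i^*}\ge\Delta$ for all $i\ne i^*$. Let $\mu_t$ be the conditional mean of $\ell_t$ given the past. An environment is in the \emph{corrupted regime} with parameters $(i^*,\Delta,C,T)$ if there is such a $\mu$ with $\E\sum_{t\le T}\|\mu_t-\mu\|\le C$ for every algorithm.
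\end{definition}

The corrupted regime is contained in the self-bounding regime, because $\ip{p_t-e_{i^*}}{\mu_t}\ge\Delta(1-p_{ti^*})-\|\mu_t-\mu\|$.

\begin{example}
Suppose that in each round a fresh i.i.d.\ vector $\ell'_t$ with mean $\mu$ is drawn, and an adversary replaces it by $\ell_t$, subject to $\E\sum_t\|\ell_t-\ell'_t\|_\infty\le C/2$. Then Definition~\ref{def:corr} holds. As in \citet{ito21}, regret is measured on the corrupted losses.
\end{example}

A \emph{smooth symmetric regularizer} is a continuous, convex, permutation-invariant function $\psi:\cP\to\mathbb R$ that is $C^2$ on $\cP^\circ$ with positive definite Hessian. All derivatives are taken along $\cT$. Let $D(y,x)=\psi(y)-\psi(x)-\ip{\nabla\psi(x)}{y-x}$. Both algorithms start from the uniform distribution:
\begin{align*}
\text{FTRL:}\quad p_t&\in\argmin_{x\in\cP}\big\{\ip x{L_{t-1}}+\sqrt t\,\psi(x)\big\},&\pi(x)&=\psi(e_1)-\psi(x);\\
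\text{OMD:}\quad p_{t+1}&\in\argmin_{x\in\cP}\big\{\ip x{\ell_t}+\sqrt t\,D(x,p_t)\big\},&\pi(x)&=D(e_1,x).
\end{align*}
A constant factor in the learning rate can be absorbed into $\psi$. For OMD to be defined, we assume that $\psi$ is $C^1$ on $\cP$ or that the iterates always stay in $\cP^\circ$. In both cases the \emph{penalty} $\pi$ is nonnegative. With $H(x)=(\nabla^2\psi(x))^{-1}$, the \emph{stability} at $x\in\cP^\circ$ is
\[
\sigma(x)=\max_{\ell\in\cT,\,\|\ell\|\le1}\ell^\top H(x)\ell=\max_{v\in\cT\setminus\{0\}}\frac{\|v\|_*^2}{v^\top\nabla^2\psi(x)v}.
\]
We write $G=\sigma+\pi$. If $\psi(x)=\sum_i\varphi(x_i)$, then the choice $v=e_1-e_2$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:sep}
\frac1{\varphi''(x_1)+\varphi''(x_2)}\le\sigma(x)\le\sum_{i\ge2}\frac1{\varphi''(x_i)}.
\end{equation}

\begin{definition}
For $f:\cP^\circ\to[0,\infty)$, let
\[
f^\star(u)=\sup_{x\in\cP^\circ}\{f(x)-u\,q(x)\}\quad(u\ge0),\qquad \cE(f)=2\int_0^\infty f^\star(u)\,du\in[0,\infty].
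\]
\end{definition}

\begin{remark}
Let $g$ be continuous, concave and nondecreasing on $[0,1]$ with $g(0)=0$. Then $\sup_s\{g(s)-us\}=\int_0^1(g'-u)_+$. Hence $f\le g\circ q$ implies $\cE(f)\le\int_0^1g'^2$. Equality holds for the least such $g$, and $\cE(f)=\infty$ if there is none. This is the description used in the introduction.
\end{remark}

The function $f^\star$ is nonnegative and nonincreasing. From the definition, $\cE$ is monotone, $\cE(cf)=c^2\cE(f)$, $\cE(f_1+f_2)\le2\cE(f_1)+2\cE(f_2)$ and $\cE(f)\ge\sup f^2$. Comparison with an integral gives
\begin{equation}\label{eq:sum}
\sum_{t\ge1}\frac{f^\star(\lambda\sqrt t)}{\sqrt t}\le\frac{\cE(f)}\lambda\qquad(\lambda>0).
\end{equation}
Constants in $O(\cdot)$ are absolute unless stated otherwise.

\section{Regret upper bound}

\subsection{A known decomposition for FTRL and OMD}

The next lemma is the standard regret decomposition, with strong convexity used only on the part of the simplex that the algorithm visits. It is proved in the appendix.

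\begin{lemma}\label{lem:dec}
Let $\sigma_t=\sup\{\sigma(x):x\in\cP^\circ,\ q(x)\le\max(q_t,q_{t+1})\}$, where $\sup\emptyset=0$. For FTRL and OMD, every loss sequence satisfies
\[
R_{T1}\le\sum_{t=1}^T\frac{\sigma_t}{2\sqrt t}+\sum_{t=1}^{T+1}(\sqrt t-\sqrt{t-1})\,\pi(p_t).
\]
\end{lemma}

\subsection{Regret bound in terms of the energy}

\begin{theorem}\label{thm:up}
For FTRL and OMD with a smooth symmetric regularizer, $R_{Ti}\le\sqrt{30\,\cE(G)\,Q_{Ti}}$ for all $T$, all $i$ and all loss sequences. Consequently the algorithm is $30\,\cE(G)$-robust in the self-bounding regime.
\end{theorem}

\begin{proof}
By symmetry take $i=1$, and write $Q=Q_{T1}$. For $\lambda>0$, the definition of $G^\star$ gives
\[
\sigma_t\le G^\star(\lambda\sqrt t)+\lambda\sqrt t\,(q_t+q_{t+1}),\qquad \pi(p_t)\le G^\star(\lambda\sqrt t)+\lambda\sqrt t\,q_t.
\]
The second inequality extends to boundary iterates by continuity. Insert both into Lemma~\ref{lem:dec}, and use $\sqrt t-\sqrt{t-1}\le1/\sqrt t$, \eqref{eq:sum} and $Q\ge q_1\ge1/2$. This yields
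\[
R_{T1}\le\frac{3\cE(G)}{2\lambda}+\lambda\Big(2Q+\frac32\Big)\le\frac{3\cE(G)}{2\lambda}+5\lambda Q .
\]
Optimizing $\lambda$ proves the first claim. In the self-bounding regime, Jensen's inequality then gives $\bar R_{Ti^*}\le\sqrt{a(\bar R_{Ti^*}+C)}$ with $a=30\cE(G)/\Delta$. Hence $\bar R_{Ti^*}\le a+\sqrt{aC}$.
\end{proof}

\emph{Decreasing Hedge}, with learning rate $\sqrt{\log N/t}$, is FTRL with $\psi(x)=\sum_ix_i\log x_i/\sqrt{\log N}$. Here $\sigma\le q\sqrt{\log N}$ and $\pi\le q\log(eN/q)/\sqrt{\log N}$, so $\cE(G)=O(\log N)$. This recovers the rate in \citet[Theorem 3]{ito21}.

For mirror descent we use the Tsallis entropies
\[
\psi_\alpha(x)=\frac{\sum_ix_i^\alpha-1}{\alpha(\alpha-1)}\quad(\alpha\in(0,2],\ \alpha\ne1),\qquad\psi_1(x)=\sum_ix_i\log x_i .
\]
They have $\varphi''(s)=s^{\alpha-2}$. For $\alpha\neq1$, a direct computation gives
\begin{equation}\label{eq:D}
D(e_1,x)=\frac{1-x_1^{\alpha-1}}{\alpha-1}-\frac{1-\sum_ix_i^\alpha}\alpha,
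\end{equation}
which is at most $q(x)/(\alpha-1)$ when $1<\alpha\le2$.

\begin{corollary}\label{cor:omd}
Let $\kappa=1/(4+\log N)$. OMD with $\psi=\sqrt\kappa\,\psi_{1+\kappa}$ is $540(4+\log N)$-robust in the self-bounding regime.
\end{corollary}

\begin{proof}
By \eqref{eq:sep} and concavity, $\sigma\le\kappa^{-1/2}N^\kappa q^{1-\kappa}\le e\kappa^{-1/2}q^{3/4}$. By \eqref{eq:D}, $\pi\le\kappa^{-1/2}q$. So $G\le4\kappa^{-1/2}q^{3/4}$, and $\cE(G)\le\frac{16}\kappa\cdot\frac98=\frac{18}\kappa$.
\end{proof}

\subsection{Regret bound for arbitrary best-of-both-worlds FTRL}

In this subsection we drop smoothness and symmetry. Let $\psi_1,\psi_2,\dots$ now denote arbitrary proper, lower semicontinuous convex functions on $\cP$, fixed in advance. Consider
\begin{equation}\label{eq:gen}
p_t\in\argmin_{x\in\cP}\{\ip x{L_{t-1}}+\psi_t(x)\},
\end{equation}
with any deterministic tie-breaking. This includes the expected play of Follow-the-Perturbed-Leader with integrable perturbations \citep{alst14}. We assume two properties, both of which are implied by BOBW with constant $A$.
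\begin{itemize}
\item[(W)] $R_{Ti}\le\sqrt{AT}$ for all $T$, all $i$ and all loss sequences.
\item[(S)] If $\ell_t=\mu$ for all $t$, and $\mu$ has gap $\Delta$ at $i^*$, then $R_{Ti^*}\le A/\Delta$ for all $T$.
\end{itemize}

\begin{theorem}\label{thm:bobw}
If \eqref{eq:gen} satisfies {\rm(W)} and {\rm(S)} with $A\ge1$, then in the corrupted regime
\[
\bar R_{Ti^*}=O\bigg(\frac A\Delta+\sqrt{\frac{AC}\Delta}+\min\Big\{C,\frac A{\Delta^2}\Big\}\bigg).
\]
If moreover $\psi_t=\psi/\eta_t$ with $\eta_1\ge\eta_2\ge\dots>0$, the last term can be omitted, and the algorithm is $O(A)$-robust in this regime.
\end{theorem}

\begin{proof}
Take $i^*=1$. Put
\[
r_t=\ip{p_t-e_1}\mu\ge\Delta q_t,\qquad c_t=\|\mu_t-\mu\|\le2,\qquad\hat C=\sum_{t\le T}c_t,\qquad\xi_t=\ell_t-\mu_t .
\]
Call a round $t\ge2$ \emph{good} if $\|L_{t-1}-(t-1)\mu\|\le(t-1)\Delta/2$. This is determined by the past.

\emph{Step 1: comparison with a constant sequence.} Let $\phi_t(z)=\min_x\{\ip{x-e_1}z+\psi_t(x)\}$. It depends only on the differences $z_i-z_1$ and is nondecreasing in each of them. Let $p_t^\circ$ be the output on the constant sequence $\mu/4$, and put $r_t^\circ=\ip{p_t^\circ-e_1}\mu$.

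Fix a good round $t$, and write $n=t-1$ and $L=L_{t-1}$. Each $L_i-L_1$ lies between $\frac n2(\mu_i-\mu_1)$ and $\frac{3n}2(\mu_i-\mu_1)$. Therefore
\[
\tfrac n4r_t\le\phi_t(L)-\phi_t(L-\tfrac n4\mu)\le\phi_t(\tfrac{3n}2\mu)-\phi_t(\tfrac n4\mu)\le\tfrac{5n}4r_t^\circ .
\]
The outer inequalities use $p_t$ and $p_t^\circ$ as candidates in the minimum, and the middle one uses monotonicity. Thus $r_t\le5r_t^\circ$. Property (S) for $\mu/4$ gives $\sum_tr_t^\circ\le16A/\Delta$. Hence on every sample path
\begin{equation}\label{eq:good}
\sum_{t\text{ good}}r_t\le\frac{80A}\Delta,\qquad\sum_{t\text{ good}}q_t\le\frac{80A}{\Delta^2}.
\end{equation}

\emph{Step 2: a pointwise bound for decreasing rates.} Suppose that $\psi_t=\psi/\eta_t$ with $\eta_t$ nonincreasing. If $x$ and $x'$ minimize $a\ip\cdot\mu+\psi$ and $a'\ip\cdot\mu+\psi$ with $a<a'$, then $\ip x\mu\ge\ip{x'}\mu$. For $t\le s\le2t-2$ we have $\eta_s(s-1)/8<\eta_t(t-1)/4$. So on the constant sequence $\mu/8$, each of these $t-1\ge t/2$ rounds has regret at least $r_t^\circ/8$. The other rounds have nonnegative regret, and (S) gives $tr_t^\circ/16\le8A/\Delta$. Hence
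\begin{equation}\label{eq:point}
q_t\le\frac{640A}{\Delta^2t}\quad\text{for every good }t.
\end{equation}

\emph{Step 3: late rounds are good.} Let $M_n=\sum_{t\le n}\xi_t$. Let $\nu$ be the last $n\le T$ with $\|M_n\|>n\Delta/4$, or $0$ if there is none. Let $x_t^\pm$ be the outputs of the algorithm on the losses $\pm\xi_t/2$. Adding the two instances of (W) gives
\[
\|M_n\|\le4\sqrt{An}+Y_n,\qquad Y_n=\sum_{t\le n}\ip{x_t^--x_t^+}{\xi_t}.
\]
Here $Y$ is a martingale with increments in $[-2,2]$. For $n\ge1024A/\Delta^2$, the event $\nu\ge n$ implies $Y_m>m\Delta/8$ for some $m\ge n$. Apply the maximal inequality to the nonnegative supermartingale $\exp(\theta Y_m-2\theta^2m)$ with $\theta=\Delta/32$. This gives $\Pr[\nu\ge n]\le e^{-n\Delta^2/512}$, and so $\E\nu=O(A/\Delta^2)$. Set
\[
\tau=\min\{T,\ 1+\nu+\lceil4\hat C/\Delta\rceil\}.
\]
Then all rounds in $(\tau,T]$ are good, and $\E\tau=O(A/\Delta^2+C/\Delta)$.

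\emph{Step 4: conclusion.} Let $Z_n$ be the sum of $\ip{p_t-e_1}{\xi_t}$ over the good rounds $t\le n$. Since (W) holds on every sample path,
\[
R_{T1}\le\sqrt{A\tau}+\sum_{\tau<t\le T}r_t+(Z_T-Z_\tau)+\sum_{\tau<t\le T}c_tq_t .
\]
The first two terms have expectation $O(A/\Delta+\sqrt{AC/\Delta})$. The process $Z$ is a martingale with $\E Z_T^2\le320A/\Delta^2$, by \eqref{eq:good}. Although $\tau$ is not a stopping time, Doob's inequality gives $\E[Z_T-Z_\tau]\le\E\max_n|Z_n|=O(A/\Delta)$.

By \eqref{eq:good}, the last sum is at most $\min\{\hat C,160A/\Delta^2\}$. For decreasing rates, \eqref{eq:point} and $t\ge4\hat C/\Delta$ bound it by $160A/\Delta$ instead.
\end{proof}

\begin{remark}
The proof runs the algorithm only on linear combinations of loss vectors and their means, and it never uses $N$. It therefore applies unchanged when the losses are confined to a linear subspace, up to shifts. This covers online linear optimization over a polytope, with the vertices as experts and losses of range at most one.
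\end{remark}

\section{Regret lower bound}

This section shows that the bounds above cannot be improved. We begin with the main result.

\begin{theorem}\label{thm:low}
If FTRL or OMD with a smooth symmetric regularizer is $A$-robust in the self-bounding regime, then $A\ge\cE(G)/2$.
\end{theorem}

The proof uses two lemmas. \citet[Theorem 4]{ito21} shows that a bound $R_{Ti}=O(A+\sqrt{AQ_{Ti}})$ on every loss sequence implies $O(A)$-robustness. The first lemma shows that this hypothesis is also necessary.

\begin{lemma}\label{lem:conv}
Any deterministic algorithm that is $A$-robust in the self-bounding regime satisfies $R_{Ti}\le A+\sqrt{2AQ_{Ti}}$ on every loss sequence.
\end{lemma}

\begin{proof}
Fix $\ell_1,\dots,\ell_T$, let $p_1,\dots,p_T$ be the outputs, and let $Q$ be the resulting value of $Q_{Ti}$. Consider the environment that plays $\ell_t$ as long as the player has output exactly $p_1,\dots,p_t$, and plays $\one-e_i$ from the first deviation on.

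Before a deviation, the regret in round $t$ is at least $(1-p_{ti})-2(1-p_{ti})$. From the deviation on, it equals the weight that the player puts outside $i$. So every player satisfies the self-bounding constraint with $\Delta=1$ and $C=2Q$. Now apply \eqref{eq:robust} to the given algorithm, which never deviates.
\end{proof}

The second lemma says that an adversary can collect the stability and the penalty of any points it chooses, one phase after another. It is proved in the appendix.

\begin{lemma}\label{lem:steer}
Fix a smooth symmetric regularizer, points $x^1,\dots,x^J\in\cP^\circ$ and $\varepsilon\in(0,1)$. For each of FTRL and OMD and every large $n$, there is a loss sequence of length $T=J^2n^2+O(n)$ on which
\[
R_{T1}\ge n\Big[(1-\varepsilon)^2\sum_{j=1}^JG(x^j)-\varepsilon J\Big]-o(n),\qquad Q_{T1}=n^2\sum_{j=1}^J(2j-1)\,q(x^j)+o(n^2).
\]
The error terms refer to $n\to\infty$ with everything else fixed.
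\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Apply Lemma~\ref{lem:conv} to the sequences of Lemma~\ref{lem:steer}. Divide by $n$, let $n\to\infty$, and then let $\varepsilon\to0$. For all $x^1,\dots,x^J$ and all $\lambda>0$ we obtain
\[
\sum_jG(x^j)\le\sqrt{4A\sum_jj\,q(x^j)}\le\frac A\lambda+\lambda\sum_jj\,q(x^j).
\]
Move the last sum to the left and take the supremum over each $x^j$ separately. This gives $\sum_{j\le J}G^\star(\lambda j)\le A/\lambda$ for every $J$. Since $G^\star$ is nonincreasing, $\int_\lambda^\infty G^\star\le A$. Let $\lambda\to0$.
\end{proof}

In the corrupted regime, the stability of FTRL only has to be bounded.

\begin{theorem}\label{thm:corr}
For FTRL with a smooth symmetric regularizer, let $A_0=\sup\sigma^2+\cE(\pi)$. The algorithm is $O(A_0)$-robust in the corrupted regime. If it is $A$-robust there, then $A\ge A_0/3$.
\end{theorem}

\begin{proof}
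\emph{Upper bound.} Lemma~\ref{lem:dec} and $\sup\pi^2\le\cE(\pi)$ give $R_{Ti}\le\sqrt{3A_0T}$, which is (W). Taking $T=1$ shows that $A_0\ge1/12$.

To check (S), let $\mu$ have gap $\Delta$ at $1$, and put $h(s)=\min_x\{s\ip{x-e_1}\mu-\pi(x)\}$. Then $-\pi^\star(s\Delta)\le h(s)\le0$. On the constant sequence $\mu$, the output $p_t$ attains the minimum at $s_t=(t-1)/\sqrt t$. For $t\ge2$ we have $s_t\ge\sqrt t/2$, and so
\[
\ip{p_t-e_1}\mu\le\frac{h(s_t)-h(s_t/2)}{s_t/2}\le\frac{4\pi^\star(\Delta\sqrt t/4)}{\sqrt t}.
\]
By \eqref{eq:sum}, the regret is at most $1+16\cE(\pi)/\Delta$. Theorem~\ref{thm:bobw} now applies.

\emph{Lower bound.} Let $\mu=\one-e_1$. Every fixed loss sequence is in the corrupted regime with $\Delta=1$ and $C=2T$, so $R_{T1}\le A+\sqrt{2AT}$. Lemma~\ref{lem:steer} with $J=1$ then gives
\begin{equation}\label{eq:supG}
\sup G^2\le2A.
\end{equation}
This part of the argument is also valid for OMD.

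Next run FTRL on the constant sequence $\mu$. The function $\pi^\star$ is convex, and it tends to $0$ because $\psi$ is continuous. Let $\rho=-(\pi^\star)'$, which exists almost everywhere. The number $-q_t$ is a subgradient of $\pi^\star$ at $s_t\le\sqrt{t-1}$, so $q_t\ge\rho(\sqrt s)$ for almost all $s\in(t-1,t)$. Therefore
\[
A\ge\sum_{t\ge1}q_t\ge\int_0^\infty\rho(\sqrt s)\,ds=2\int_0^\infty u\rho(u)\,du=\cE(\pi).
\]
Together with \eqref{eq:supG}, this gives $A_0\le3A$.
\end{proof}

Theorems~\ref{thm:up}, \ref{thm:low} and \ref{thm:corr} reduce questions of robustness to computations. The following one is carried out in the appendix.

\begin{corollary}\label{cor:tsallis}
Fix $N\ge2$ and the Tsallis regularizer $\psi_\alpha$ with $\alpha\in(0,2]$. Say that an algorithm is robust if it is $A$-robust for some finite $A$. FTRL is robust in the self-bounding regime if and only if $1/2<\alpha<3/2$, and in the corrupted regime if and only if $\alpha>1/2$. In either regime, OMD is robust if and only if $1<\alpha<3/2$.
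\end{corollary}

The two regimes also separate for algorithms with the optimal dependence on $N$.

\begin{corollary}\label{cor:sep}
FTRL with $\psi(x)=(\log N)^{-1/2}\sum_i(x_i+\frac1N)\log(x_i+\frac1N)$ is $O(\log N)$-robust in the corrupted regime, and in particular it is BOBW. It is not $A$-robust in the self-bounding regime for any finite $A$.
\end{corollary}

\begin{proof}
By \eqref{eq:sep}, $\sqrt{\log N}/(2N)\le\sigma\le2\sqrt{\log N}$. By convexity,
\[
\pi(x)\le\ip{\nabla\psi(e_1)}{e_1-x}=q(x)\log(N+1)/\sqrt{\log N}.
\]
Thus $A_0=O(\log N)$ in Theorem~\ref{thm:corr}. Since $\sigma$ is bounded away from zero, $\cE(G)=\infty$.
\end{proof}

Finally, we show that the extra term in Theorem~\ref{thm:bobw} is necessary, even for Hedge.

\begin{theorem}\label{thm:window}
For every $N\ge2$ there are data-independent learning rates $\eta_t$ for which Hedge, $p_{ti}\propto e^{-\eta_tL_{t-1,i}}$, has both of the following properties.
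\begin{enumerate}
\item[(i)] Its regret is $O(\sqrt{T\log N})$ on all loss sequences, and $O(\log N/\Delta)$ in expectation on i.i.d.\ losses with gap $\Delta$.
\item[(ii)] For all $\Delta\in(0,1/4]$, $C\ge1$ and $T\ge\lceil\log N\rceil/\Delta^4$, there is a deterministic environment in the corrupted regime on which
\[
R_{Ti^*}\ge\frac17\min\Big\{\lfloor C\rfloor,\frac{\log N}{16\Delta^2}\Big\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $K=\lceil\log N\rceil$, and define the disjoint windows $W_k=(K16^k,\,K16^k+K4^k]$ for $k\ge1$. Set $\eta_t=K2^k/(t-1)$ for $t\in W_k$, and $\eta_t=\sqrt{\log N/t}$ for all other $t$. Outside the windows, the outputs are those of decreasing Hedge.

(i) By Theorem~\ref{thm:bobw} with $C=0$, it suffices to check (W) and (S) with $A=O(\log N)$. Decreasing Hedge satisfies both, by Theorem~\ref{thm:up}. At most $\frac43\sqrt{KT}$ of the first $T$ rounds lie in windows, which gives (W).

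For (S), let $\mu$ have gap $\Delta$ at $1$. Fix $t\in W_k$ and put $y_i=2^k(\mu_i-\mu_1)$. Then $p_{ti}\le e^{-Ky_i}$, and the regret of the round is $2^{-k}\sum_ip_{ti}y_i$. We always have
\[
\sum_ip_{ti}y_i\le\frac1K\sum_ip_{ti}\log\frac1{p_{ti}}\le1.
\]
If $2^k\Delta\ge1$, then $p_{ti}\le e^{1-y_i}/N$ for $i\ne1$. Since $y^3e^{1-y}\le4$, this gives $\sum_ip_{ti}y_i\le4/(2^k\Delta)^2$. So $W_k$ contributes at most $K2^k$ when $2^k\Delta<1$, and at most $4K2^{-k}/\Delta^2$ otherwise. The sum over $k$ is $O(K/\Delta)$. The remaining rounds contribute at most the regret of decreasing Hedge.

(ii) Choose $k\ge1$ with $2\Delta\le2^{-k}<4\Delta$, so that $W_k\subseteq[1,T]$. Play $\mu=\Delta(\one-e_1)$ in all rounds except the first $m=\min\{\lfloor C\rfloor,K4^k\}$ rounds of $W_k$, where the loss is $\one-e_1$. The corruption is at most $C$. In each of these $m$ rounds, every $i\ne1$ satisfies
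\[
\eta_t(L_{t-1,i}-L_{t-1,1})\le K2^k(\Delta+4^{-k})\le K.
\]
As $(N-1)e^{-K}\ge1/(2e)$, it follows that $q_t\ge1/(1+2e)\ge1/7$. All other rounds have nonnegative regret, so $R_{T1}\ge m/7$. Finally, $K4^k\ge\log N/(16\Delta^2)$.
\end{proof}

For $C=\log N/\Delta^2$, this regret exceeds the optimal rate by a factor of order $\Delta^{-1/2}$.

\section{Discussion}

We have determined, up to absolute constants, which smooth symmetric regularizers make FTRL and OMD robust under a self-bounding constraint. The answer depends on how fast the stability and the penalty vanish near a vertex: both must vanish slightly faster than $\sqrt{1-x_1}$, in the sense of finite energy. Against corrupted stochastic losses FTRL needs less, and its robustness can be read off from worst-case sequences and constant sequences alone. The difference between the regimes rests on the adaptive environment of Lemma~\ref{lem:conv}. That adaptivity is not needed if the constraint is imposed only on the algorithm being analysed.

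Several parts of Ito's question remain open. The energy formulas are for the learning rate $1/\sqrt t$, and for data-dependent rates we have only the criterion of Lemma~\ref{lem:conv}. For OMD in the corrupted regime we have a full answer only within the Tsallis family. We have not treated bandit feedback, where the noise in the loss estimates depends on the algorithm's own outputs, so the comparison in Theorem~\ref{thm:bobw} does not apply directly.

\begin{thebibliography}{99}
\small
\bibitem[Abernethy et~al.(2014)]{alst14} J.~Abernethy, C.~Lee, A.~Sinha, and A.~Tewari. Online linear optimization via smoothing. In \emph{COLT}, 2014.
\bibitem[Amir et~al.(2020)]{amir20} I.~Amir, I.~Attias, T.~Koren, Y.~Mansour, and R.~Livni. Prediction with corrupted expert advice. In \emph{NeurIPS}, 2020.
\bibitem[Anderson and Leith(2019)]{al19} D.~Anderson and D.~Leith. Optimality of the subgradient algorithm in the stochastic setting. arXiv preprint, 2019.
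\bibitem[Ben-Tal et~al.(2001)]{bmn01} A.~Ben-Tal, T.~Margalit, and A.~Nemirovski. The ordered subsets mirror descent optimization method with applications to tomography. \emph{SIAM Journal on Optimization}, 12, 2001.
\bibitem[Chen et~al.(2021)]{chen21} L.~Chen, H.~Luo, and C.-Y. Wei. Impossible tuning made possible: A new expert algorithm and its applications. In \emph{COLT}, 2021.
\bibitem[Dann et~al.(2023)]{dann23} C.~Dann, C.-Y. Wei, and J.~Zimmert. A blackbox approach to best of both worlds in bandits and beyond. In \emph{COLT}, 2023.
\bibitem[Fang et~al.(2022)]{fang22} H.~Fang, N.~Harvey, V.~Portella, and M.~Friedlander. Online mirror descent and dual averaging: Keeping pace in the dynamic case. \emph{JMLR}, 23, 2022.
\bibitem[Gaillard et~al.(2014)]{gaillard14} P.~Gaillard, G.~Stoltz, and T.~van Erven. A second-order bound with excess losses. In \emph{COLT}, 2014.
\bibitem[Gofer and Mansour(2016)]{gm16} E.~Gofer and Y.~Mansour. Lower bounds on individual sequence regret. \emph{Machine Learning}, 103, 2016.
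\bibitem[Ito(2021)]{ito21} S.~Ito. On optimal robustness to adversarial corruption in online decision problems. In \emph{NeurIPS}, 2021. arXiv:2109.10963.
\bibitem[Jin et~al.(2023)]{jin23} T.~Jin, J.~Liu, and H.~Luo. Improved best-of-both-worlds guarantees for multi-armed bandits: FTRL with general regularizers and multiple optimal arms. In \emph{NeurIPS}, 2023.
\bibitem[Masoudian and Seldin(2021)]{ms21} S.~Masoudian and Y.~Seldin. Improved analysis of the Tsallis-INF algorithm in stochastically constrained adversarial bandits and stochastic bandits with adversarial corruptions. In \emph{COLT}, 2021.
\bibitem[Mourtada and Ga\"iffas(2019)]{mg19} J.~Mourtada and S.~Ga\"iffas. On the optimality of the Hedge algorithm in the stochastic regime. \emph{JMLR}, 20, 2019.
\bibitem[Orabona and P\'al(2018)]{op18} F.~Orabona and D.~P\'al. Scale-free online learning. \emph{Theoretical Computer Science}, 716, 2018.
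\bibitem[Rakhlin and Sridharan(2017)]{rs17} A.~Rakhlin and K.~Sridharan. On equivalence of martingale tail bounds and deterministic regret inequalities. In \emph{COLT}, 2017.
\bibitem[Sachs et~al.(2022)]{sachs22} S.~Sachs, H.~Hadiji, T.~van Erven, and C.~Guzm\'an. Between stochastic and adversarial online convex optimization: Improved regret bounds via smoothness. arXiv:2202.07554, 2022.
\bibitem[Wei and Luo(2018)]{wl18} C.-Y. Wei and H.~Luo. More adaptive algorithms for adversarial bandits. In \emph{COLT}, 2018.
\bibitem[Zhao and Tan(2026)]{zt26} C.~Zhao and V.~Y.~F. Tan. Best-of-both-worlds FTRL for linear bandits: The interplay of information acquisition, corruption, and geometry. arXiv:2611.01299, 2026.
\bibitem[Zimmert and Seldin(2021)]{zs21} J.~Zimmert and Y.~Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. \emph{JMLR}, 22, 2021.
\end{thebibliography}

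\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:dec}}

For FTRL, let $F_t(x)=\ip{x-e_1}{L_{t-1}}-\sqrt t\,\pi(x)$, which is minimized by $p_t$. Put $b_t=F_t(p_{t+1})-F_t(p_t)$. Expanding $F_{t+1}(p_{t+1})$ gives
\[
\ip{p_{t+1}-e_1}{\ell_t}=F_{t+1}(p_{t+1})-F_t(p_t)-b_t+(\sqrt{t+1}-\sqrt t)\,\pi(p_{t+1}).
\]
Moreover, $F_1(p_1)=-\pi(p_1)$ and $F_{T+1}(p_{T+1})\le F_{T+1}(e_1)=0$.

For OMD, put $b_t=\sqrt t\,D(p_{t+1},p_t)$. First-order optimality of $p_{t+1}$ gives
\[
\ip{p_{t+1}-e_1}{\ell_t}\le\sqrt t\,\big(\pi(p_t)-\pi(p_{t+1})\big)-b_t .
\]
In both cases, summing over $t$ yields
\[
R_{T1}\le\sum_{t=1}^T\big(\ip{p_t-p_{t+1}}{\ell_t}-b_t\big)+\sum_{t=1}^{T+1}(\sqrt t-\sqrt{t-1})\,\pi(p_t).
\]

It remains to bound the $t$th term of the first sum by $\sigma_t/(2\sqrt t)$. Let $m=\max(q_t,q_{t+1})$. If $m=0$, the term vanishes, and if $\sigma_t=\infty$, there is nothing to prove. Otherwise $\psi$ is $(1/\sigma_t)$-strongly convex with respect to $\|\cdot\|_*$ on $\{x\in\cP^\circ:q(x)\le m\}$. By continuity the same holds on the closure of this set, which contains $p_t$ and $p_{t+1}$. Hence $b_t\ge\sqrt t\,w^2/(2\sigma_t)$, where $w=\|p_t-p_{t+1}\|_*$. The term is therefore at most $w-\sqrt t\,w^2/(2\sigma_t)\le\sigma_t/(2\sqrt t)$. \qed

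\subsection{Proof of Lemma~\ref{lem:steer}}

In this proof, the constants in $O(\cdot)$ may depend on $\psi$, $\varepsilon$ and the chosen points.

\paragraph{Dual coordinates.}
The map $z(x)=-\nabla\psi(x)$ is injective on $\cP^\circ$ and has an invertible derivative. It is therefore a $C^1$ diffeomorphism onto an open connected set $\cZ\subseteq\cT$. Denote its inverse by $x(z)$. By symmetry, $x(0)$ is the uniform distribution. For $z\in\cZ$, the point $x(z)$ is the unique minimizer of $\ip\cdot z+\psi$ over $\cP$. Define
\[
B(z)=D(e_1,x(z))=\psi(e_1)-\psi(x(z))-\ip{x(z)-e_1}z\ge0 .
\]
Then $B$ is $C^2$, with $\nabla B(z)=e_1-x(z)$ and $\nabla^2B(z)=H(x(z))$.

We also have $\inf B=0$. To see this, let $g(s)=\psi(e_1+s(x(0)-e_1))$, which is convex and continuous. At the point with parameter $s$, the divergence equals
\[
g(0)-g(s)+sg'(s)\le g(0)-2g(s)+g(2s),
\]
which tends to $0$ as $s\to0$. Fix $x^{J+1}\in\cP^\circ$ with $B(z(x^{J+1}))\le\varepsilon$.

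Given points $z_1=0,z_2,z_3,\dots$ of $\cZ$, put $d_t=z_{t+1}-z_t$ and
\[
\ell_t=\sqrt t\,d_t\quad\text{for OMD},\qquad\ell_t=\sqrt t\,d_t+(\sqrt{t+1}-\sqrt t)\,z_{t+1}\quad\text{for FTRL}.
\]
For OMD we have $z_{t+1}=z_t+\ell_t/\sqrt t$, and for FTRL we have $L_{t-1}=\sqrt t\,z_t$. In both cases the algorithm outputs $p_t=x(z_t)$.

\paragraph{The regret of one round.}
Suppose that all segments $[z_t,z_{t+1}]$ lie in a fixed compact subset of $\cZ$, and that $\|d_t\|\le1/\sqrt t$. Write $B_t=B(z_t)$. The Hessian of $B$ is uniformly continuous on this set, so Taylor's formula gives
\[
\ip{p_t-e_1}{d_t}=B_t-B_{t+1}+\tfrac12d_t^\top H(p_t)d_t+o(1/t).
\]
Also,
\[
\sqrt t\,(B_t-B_{t+1})=\sqrt t\,B_t-\sqrt{t+1}\,B_{t+1}+\frac{B_t+o(1)}{2\sqrt t}.
\]
For OMD, $B_t=\pi(p_t)$. For FTRL, the second part of $\ell_t$ contributes $(\ip{p_t-e_1}{z_t}+o(1))/(2\sqrt t)$ to the regret, and $B_t+\ip{p_t-e_1}{z_t}=\pi(p_t)$. So for both algorithms
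\begin{equation}\label{eq:round}
\ip{p_t-e_1}{\ell_t}=\sqrt t\,B_t-\sqrt{t+1}\,B_{t+1}+\frac{\pi(p_t)+t\,d_t^\top H(p_t)d_t+o(1)}{2\sqrt t}.
\end{equation}
Here $o(1)$ is bounded and tends to zero as $t\to\infty$, uniformly over all such sequences.

\paragraph{The sequence.}
Fix a polygonal path in $\cZ$ through $0,z(x^1),\dots,z(x^{J+1})$, and a compact neighbourhood of this path inside $\cZ$. Choose $v_j\in\cT$ with $\|v_j\|\le1$ and $v_j^\top H(x^j)v_j=\sigma(x^j)$. Keep $z_t=0$ for $t\le n$. From then on, all steps satisfy $\|d_t\|\le(1-\varepsilon)/\sqrt t$.

Phase $j$ consists of the rounds $(j-1)^2n^2<t\le j^2n^2$. At the start of the phase, or at round $n$ if $j=1$, return to the path and follow it to $z(x^j)$. Steps of length $\Omega(1/n)$ are allowed throughout, so this takes $O(n)$ rounds. In the remaining \emph{holding} rounds of the phase, take
\[
d_t=\pm(1-\varepsilon)\,v_j/\sqrt t,
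\]
with the sign that points towards $z(x^j)$, and either sign at that point. This keeps $\|z_t-z(x^j)\|\le1/\sqrt n$. After phase $J$, use $O(n)$ further rounds to reach $z_{T+1}=z(x^{J+1})$.

For large $n$, all segments lie in the chosen compact set. The losses are admissible, since $\ell_t=0$ for $t<n$ and $\|\ell_t\|\le1-\varepsilon+O(1/\sqrt n)\le1$ afterwards.

\paragraph{Summation.}
Sum \eqref{eq:round} over $t\le T$. The telescoping part is at least $-\varepsilon\sqrt{T+1}=-\varepsilon Jn-O(1)$, and the error terms add up to $o(n)$.

The quantity $\pi(p_t)+t\,d_t^\top H(p_t)d_t$ is always nonnegative. In the holding rounds of phase $j$, it is at least $(1-\varepsilon)^2G(x^j)-o(1)$ as $n\to\infty$. The sum of $1/(2\sqrt t)$ over a phase is $n+O(1)$, and the $O(n)$ non-holding rounds account for $O(\sqrt n)$ of it. This proves the bound on $R_{T1}$.

Phase $j$ has $(2j-1)n^2-O(n)$ holding rounds, and in each of them $q_t=q(x^j)+o(1)$. There are only $O(n)$ other rounds. This gives the formula for $Q_{T1}$. \qed

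\subsection{Proof of Corollary~\ref{cor:tsallis}}

Constants here may depend on $N$ and $\alpha$. If $f=O(q^a)$ with $a>1/2$, then $\cE(f)<\infty$. If $f(x)\ge c\sqrt{q(x)}$ at all $x$ with $x_2=\dots=x_N$ and small $q(x)$, then $f^\star(u)\ge c^2/(4u)$ for large $u$, and so $\cE(f)=\infty$.

By \eqref{eq:sep}, $\sigma\le Nq^{2-\alpha}$ everywhere, and $\sigma\ge\frac12(q/N)^{2-\alpha}$ at the points just described. So $\sigma$ is bounded, and $\cE(\sigma)<\infty$ exactly when $\alpha<3/2$.

\paragraph{FTRL.}
For $\alpha<1$ we have $q^\alpha-q\le\alpha(1-\alpha)\,\pi\le Nq^\alpha$. For $\alpha=1$ we have $\pi\le q\log(eN/q)$, and for $\alpha>1$ we have $\pi\le q/(\alpha-1)$. So $\cE(\pi)<\infty$ exactly when $\alpha>1/2$. The claims follow from Theorems~\ref{thm:up}, \ref{thm:low} and \ref{thm:corr}.

\paragraph{OMD.}
For $1<\alpha<3/2$, \eqref{eq:D} and Theorem~\ref{thm:up} give robustness in both regimes. For the other values of $\alpha$, it suffices to show failure in the corrupted regime.

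If $\alpha\le1$, then $\pi(x)\to\infty$ as $x_1\to0$. This follows from \eqref{eq:D} for $\alpha<1$, and from $\pi(x)=-\log x_1$ for $\alpha=1$. So \eqref{eq:supG} fails for every finite $A$.

If $\alpha\ge3/2$, take i.i.d.\ losses equal to $e_1$ with probability $1/4$ and to $\one-e_1$ otherwise. The gap is $1/2$. Put $w_t=p_{t1}^{\alpha-1}-p_{t2}^{\alpha-1}\le1$, and note that
\[
1-w_t\le q_t+q_t^{\alpha-1}\le2\sqrt{q_t}.
\]
Suppose that $\ell_t=e_1$. If $p_{t+1,1}>0$, optimality of $p_{t+1}$ in the direction $e_2-e_1$ gives $w_{t+1}\le w_t-(\alpha-1)/\sqrt t$. Hence $q_{t+1}\ge1/(16t)$, and this also holds if $p_{t+1,1}=0$. Therefore
\[
\bar R_{T1}=\frac12\sum_{t\le T}\E q_t\ge\frac1{128}\sum_{t<T}\frac1t,
\]
which is unbounded although $C=0$. \qed

\end{document}
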